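# Stabilization of Cascaded Two-Port Networked Systems with Transparent Relays: An Artanh Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arcsine inequality is known to decide the robust stability of a linear plant and controller, both uncertain in the gap metric, that communicate over cascaded two-port channels with uncertainty bounds $r_k$. We determine how far this inequality can be improved by relays that process the signals but cancel one another when the channels are perfect. For linear relays the exact condition is $\sum_k\operatorname{artanh}r_k<H$, where $H$ is an explicit function of the nominal margin and the two gap radii. Rational time-invariant relays achieve it. No time-varying or nonlinear Lipschitz relays do better, provided that they are differentiable at the origin or that incremental stability is required. We also find the exact condition when only the two ends process signals. With an exactly known plant and controller, every cascade with $r_k<1$ can be stabilized, and we determine the required condition number of these relays up to a factor depending only on the first and last channels. Boundary cases are settled assuming that the nominal loop attains its peak gain at a finite frequency.

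## 1 Introduction

The signals of a networked control system (NCS) often reach their destination through a sequence of relays. Each link distorts them and couples the two directions of transmission. The stability of the loop depends on how these errors accumulate.

Gu and Qiu (2011) modelled a link as a two-port network with transmission matrix $I+\Delta$. For a cascade of such links, Zhao, Qiu, and Gu (2020) showed that robust stability is decided by the sum of the arcsines of the uncertainty bounds. Zhao, Khong, and Qiu (2021) proved the same condition for nonlinear links, and Yu, Zhao, and Qiu (2021) treated linear time-varying systems. The condition is necessary as well as sufficient, so sharper analysis cannot improve it.

In these models, however, the relays only pass signals on. In this study each relay is a two-port network to be designed. Some constraint is needed, since otherwise the first relay could control the plant and disconnect the rest. We require *transparency*: over perfect links, the relays together act as the identity, so the actual plant and controller interact as if wired together.

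The main contribution is the exact limit of this architecture for linear relays, and for the two nonlinear classes named in the abstract. Link uncertainties now accumulate through $\operatorname{artanh}$ instead of $\arcsin$. The available budget is no longer capped at $\pi/2$, and grows without bound as the plant or the controller becomes accurately known. For the double integrator with gap radii $0.05$, the number of tolerable links with $10\%$ uncertainty rises from 2 to exactly 20.

Mutually inverse transformations at the two ends of a channel are an established idea. They include the scattering transformation (Anderson & Spong, 1989) and its extensions to conic systems (Hirche, Matiakis, & Buss, 2009; Usova, Polushin, & Patel, 2018), which mainly address delays. Polushin (2026) uses scattering in a dynamic interconnection controller. Fang, Johansson, Skoglund, Sandberg, and Ishii (2019) apply static transparent two-way codes against injection attacks. To our knowledge, none of these works determines the largest two-port uncertainty that coding can tolerate. Theorem 2 gives that limit for coding at the two ends, and Theorem 1 shows how much intermediate relays add.

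Section 2 collects preliminaries, Section 3 states the results, and Section 4 gives an example. Section 5 and the appendices contain the proofs, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Signals and Systems

Signals are real and defined on $[0,\infty)$. We write $\|x\|$ for the $\mathcal L_2$ norm, $\|x\|_T$ for the norm on $[0,T]$, and $\mathcal L_{2e}$ for the locally square-integrable signals. Euclidean norms are written $|\cdot|$.

A system $F$ is a causal map between $\mathcal L_{2e}$ spaces with $F0=0$. Its gain $\|F\|$ and incremental gain $\operatorname{Lip}F$ are the least constants such that
$$\|Fx\|_T\le\|F\|\,\|x\|_T,\qquad \|Fx-Fy\|_T\le(\operatorname{Lip}F)\|x-y\|_T$$
for all $x,y,T$. The system is *incrementally stable* if $\operatorname{Lip}F<\infty$. Strong causality is understood as in Zhao et al. (2021). We need only that it holds whenever, for every $T$, the input on $[0,T]$ determines the output on $[0,T+1]$.

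An incrementally stable $F$ is *differentiable* at $x^*\in\mathcal L_2$ if there is a bounded linear $V$ with
$$\varepsilon^{-1}\big(F(x^*+\varepsilon x)-Fx^*\big)\to Vx\quad\text{in }\mathcal L_2\text{ as }\varepsilon\to0$$
for every $x\in\mathcal L_2$. This Gâteaux derivative is causal, and it obeys the chain rule because the maps are Lipschitz. Stable linear time-varying systems are differentiable at $0$. So is any static Lipschitz nonlinearity whose characteristic is differentiable at the origin.

We use the theorem of Aronszajn, Christensen and Mankiewicz that a Lipschitz map between separable Hilbert spaces has a point of Gâteaux differentiability (Benyamini & Lindenstrauss, 2000, Chapter 6).

### 2.2 Gap Metric and Robust Stability

Let the plant $P$ and the controller $C$ be proper real rational matrices of sizes $p\times m$ and $m\times p$, and put $n=m+p$. Their graphs in $\mathcal L_{2e}^n$ are $\mathcal G_P=\{(u,Pu)\}$ and $\mathcal G'_C=\{(Cy,y)\}$. A *graph symbol* is the corresponding stack of right coprime factors. The ranges of the two symbols at $j\omega$ are denoted $\mathcal X_P(\omega)$ and $\mathcal Y_C(\omega)$.

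Throughout, the nominal loop is stable:
$$P\#C=\begin{bmatrix}I\\P\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}I&-C\end{bmatrix}\in\mathcal{RH}_\infty .$$
Let $\mathcal B(P,r)$ be the set of proper real rational systems within gap distance $r$ of $P$, boundary included. For $r_p,r_c\in[0,1)$, set
$$b=\|P\#C\|_\infty^{-1},\qquad\beta=\arcsin b,\qquad\theta_p=\arcsin r_p,\qquad\theta_c=\arcsin r_c .$$

The following facts are standard (Georgiou & Smith, 1990; Qiu & Davison, 1992; Vinnicombe, 2000). Parts (b) and (c) also apply to controllers.

**Lemma 1.**

(a) $P\#C$ is the projection onto $\mathcal G_P$ along $\mathcal G'_C$. The number $\beta$ is the minimum over $\omega\in[0,\infty]$ of the least angle between $\mathcal X_P(\omega)$ and $\mathcal Y_C(\omega)$.

(b) If $\tilde P\in\mathcal B(P,r)$, then $\operatorname{dist}(x,\mathcal X_P(\omega))\le r|x|$ for all $x\in\mathcal X_{\tilde P}(\omega)$.

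(c) Let $G$ be a normalized graph symbol of $P$ and $\tilde G$ a graph symbol of $\tilde P$. If $\|\tilde G-G\|_\infty\le r<1$, then $\tilde P\in\mathcal B(P,r)$.

(d) $\tilde P\#\tilde C$ is stable for all $\tilde P\in\mathcal B(P,r_p)$ and $\tilde C\in\mathcal B(C,r_c)$ if and only if $\theta_p+\theta_c<\beta$.

The benchmark for our results is the following.

**Lemma 2** (Zhao et al., 2021)**.** Let $P$ or $C$ be strongly causal. Connect $\tilde P$ and $\tilde C$ through links $I+\Delta_1,\dots,I+\Delta_l$, assuming well-posedness. The NCS is finite-gain stable for all $\tilde P\in\mathcal B(P,r_p)$, $\tilde C\in\mathcal B(C,r_c)$ and strongly causal, incrementally stable $\Delta_k$ with $\|\Delta_k\|\le r_k<1$ if and only if
$$\sum_{k=1}^l\arcsin r_k<\beta-\theta_p-\theta_c.\tag{1}$$

## 3 Main Results: Robust Stabilization with Relays

### 3.1 Transparent Relays as Two-Port Networks

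The relays are incrementally stable transmission operators $R_0,\dots,R_l$. Relay $R_0$ is at the plant, $R_l$ is at the controller, and link $k$ lies between $R_{k-1}$ and $R_k$. Relays may be nonlinear and time-varying, and the designer chooses the dimension of each link. They are *transparent* if
$$R_l\cdots R_1R_0=I .$$

Then $W_k=R_{k-1}\cdots R_0$ is an encoder for link $k$, with decoder $U_k=R_l\cdots R_k$. The *condition number* of the relays is
$$\kappa=\max_{1\le k\le l}(\operatorname{Lip}W_k)(\operatorname{Lip}U_k).$$

With disturbances $d=(d_0,\dots,d_{l+1})$, the NCS is
$$\begin{aligned}&x\in\mathcal G_{\tilde P},\qquad z_1=R_0(x+d_0),\\&z_{k+1}=R_k(z_k+\Delta_kz_k+d_k),\quad k=1,\dots,l,\\&z_{l+1}+d_{l+1}\in\mathcal G'_{\tilde C}.\end{aligned}\tag{2}$$
Taking every $R_k=I$ recovers the network of Lemma 2.

The NCS is *finite-gain stable* if, for some $\gamma$, all solutions in $\mathcal L_{2e}$ satisfy $\|(x,z)\|_T\le\gamma\|d\|_T$ for all $T$. It is *incrementally stable* if such a bound holds for differences of solutions. We prove stability for every solution and instability by exhibiting solutions, so no proof relies on well-posedness.

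**Definition 1.** Let $\tilde P$ and $\tilde C$ range over $\mathcal B(P,r_p)$ and $\mathcal B(C,r_c)$, and let the $\Delta_k$ be strongly causal and incrementally stable. The relays are

- *robustly stabilizing* if (2) is finite-gain stable whenever $\|\Delta_k\|\le r_k$ for all $k$;
- *robustly incrementally stabilizing* if (2) is incrementally stable whenever $\operatorname{Lip}\Delta_k\le r_k$ for all $k$.

### 3.2 Main Theorem: The Artanh Law

Taking $\Delta_k=0$ and using Lemma 1(d) shows that transparent relays need $\theta_p+\theta_c<\beta$. Under this condition, define $H\in(0,\infty]$ by
$$\sinh^2H=\frac{b^2-\sin^2(\theta_p+\theta_c)}{\sin2\theta_p\,\sin2\theta_c},\tag{3}$$
with $H=\infty$ if $r_pr_c=0$.

**Theorem 1.** Suppose that $P\#C\in\mathcal{RH}_\infty$ attains its norm at a finite frequency, that $\theta_p+\theta_c<\beta$, and that $r_1,\dots,r_l\in(0,1)$. The following are equivalent.

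(a) The uncertainty bounds satisfy
$$S:=\sum_{k=1}^l\operatorname{artanh}r_k<H.\tag{4}$$

(b) Some transparent relays with $R_k,R_k^{-1}\in\mathcal{RH}_\infty^{n\times n}$ are both robustly stabilizing and robustly incrementally stabilizing.

(c) Some transparent relays, each differentiable at $0$, are robustly stabilizing.

(d) Some transparent relays are robustly incrementally stabilizing.

The relays in (b) are computed from the nominal models and the uncertainty bounds by one spectral factorization per link. Each encoder has McMillan degree at most $\deg P+\deg C$. Since $H$ is nondecreasing in $b$, the controller that maximizes the usual margin remains optimal.

**Remark 1.** The finite-frequency assumption matters only when $S=H$. It is not used in (a)⇒(b). If $S>H$, the converse proof applies at any finite frequency where the least angle is close enough to $\beta$.

### 3.3 End Processing and the Cost of Relaying

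**Theorem 2.** Under the hypotheses of Theorem 1, restrict the relays by $R_1=\dots=R_{l-1}=I$. Then each of (b), (c) and (d) is equivalent to
$$\sum_{k=1}^l\arcsin r_k<\arcsin(\tanh H).\tag{5}$$

Thus end processing in these classes never tolerates a total angle of $\pi/2$. With intermediate relays and exact models, Theorem 1 tolerates every cascade. The next result gives the price.

**Theorem 3.** Under the hypotheses of Theorem 1, let $r_p=r_c=0$ and $l\ge2$. Let $\kappa_*$ be the infimum of $\kappa$ over the relays in any one of (b), (c) and (d). Then
$$\sqrt{r_1r_l}\,(1-r_1)(1-r_l)\,\frac{e^S}{b}\;\le\;\kappa_*\;\le\;\frac{2\cosh S}{b}.$$

For $l$ links with a fixed common bound $r$, the required condition number therefore has exact order $b^{-1}\big(\frac{1+r}{1-r}\big)^{l/2}$.

## 4 Example: A Double Integrator

Consider the loop studied by Zhao et al. (2021),
$$P(s)=\frac1{s^2},\qquad C(s)=-\frac{(1+\sqrt2)s+1}{s+1+\sqrt2}.$$
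Here $\beta=\pi/8$, attained at $\omega=0$. For $r_p=r_c=0.05$, formula (3) gives $\cosh H=b/\sin2\theta_p\approx3.8316$, so $H\approx2.0190$.

| Processing | Exact condition | Threshold for one link | Most links with $r_k=0.1$ |
|---|---|---|---|
| None | (1) | $0.2885$ | 2 |
| At the two ends | (5) | $0.9653$ | 13 |
| At every relay | (4) | $0.9653$ | 20 |

## 5 Derivation of the Main Results

### 5.1 Conic Sets in a Plane

Let $E$ be a real Euclidean plane containing unit vectors $u_p,u_c$ at angle $\beta$. Define the quadratic forms
$$J_p^E(v)=r_p^2|v|^2-\operatorname{dist}^2(v,\mathbb Ru_p),\qquad J_c^E(v)=r_c^2|v|^2-\operatorname{dist}^2(v,\mathbb Ru_c).$$
At each frequency, define Hermitian forms $J_p,J_c$ on $\mathbb C^n$ by the same formulas, with $\mathcal X_P(\omega)$ and $\mathcal Y_C(\omega)$ in place of the two lines. For $\lambda>0$, put
$$N_\lambda^E=-J_p^E-\lambda J_c^E,\qquad N_\lambda=-J_p-\lambda J_c .$$

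The first proposition identifies $H$ with the range of multipliers that separate the two uncertainty cones. It is proved in Appendix A.

**Proposition 1.**

(a) At every $\omega\in[0,\infty]$, the least eigenvalue of $N_\lambda$ is at least that of $N^E_\lambda$.

Suppose further that $r_p,r_c>0$ and $\theta_p+\theta_c<\beta$, and put $\lambda_0=\sin2\theta_p/\sin2\theta_c$.

(b) $N^E_\lambda$ is positive definite for $\lambda_0e^{-2H}<\lambda<\lambda_0e^{2H}$.

(c) There are linear coordinates $\xi,\eta$ on $E$ in which
$$J_p^E\ge0\iff|\xi|\ge e^{2H}|\eta|,\qquad J_c^E\ge0\iff|\xi|\le|\eta|.$$

Each encoder will induce its own inner-product norm $|\cdot|_k$ on $E$. Given such norms, a *chain* is a sequence of nonzero vectors $v_0,\dots,v_l\in E$ with
$$J_p^E(v_0)\ge0,\qquad|v_k-v_{k-1}|_k\le r_k|v_{k-1}|_k\ \ (1\le k\le l),\qquad J_c^E(v_l)\ge0.$$

**Proposition 2.** Let $r_p,r_c>0$, $\theta_p+\theta_c<\beta$ and $S\ge H$. Then a chain exists for every choice of the inner-product norms $|\cdot|_k$.

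The proof, in Appendix B, uses a one-dimensional form of the projective contraction idea of Birkhoff (1957).

### 5.2 From Chains to Destabilizing Uncertainties

Let $\omega_0<\infty$ be a frequency at which $P\#C$ attains its norm. Choose unit vectors $u_p\in\mathcal X_P(\omega_0)$ and $u_c\in\mathcal Y_C(\omega_0)$ with $u_p^*u_c=\cos\beta$, taking them real if $\omega_0=0$. From now on $E$ is their real span. The Hermitian inner product is real on $E$.

The next proof adapts two known devices: widely spaced pulses (Megretski & Treil, 1993; Shamma, 1994), and linearization of a nonlinear compensator (Khargonekar & Poolla, 1986).

**Lemma 3.** Let the relays be transparent, with every $W_k$ differentiable at $x^*\in\mathcal L_2^n$. There are inner-product norms $|\cdot|_k$ on $E$, equal for equal encoders, that satisfy
$$|v|/\operatorname{Lip}U_k\le|v|_k\le(\operatorname{Lip}W_k)|v|\tag{6}$$
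and have the following property.

If a chain exists, then (2) is not incrementally stable for some $\tilde P\in\mathcal B(P,r_p)$, $\tilde C\in\mathcal B(C,r_c)$ and strongly causal $\Delta_k$ with $\operatorname{Lip}\Delta_k\le r_k$. If $x^*=0$, these $\Delta_k$ are linear and (2) is not finite-gain stable.

**Proof.** *Step 1: the norms.* Let $V_k$ be the derivative of $W_k$ at $x^*$. Since $U_kW_k=I$,
$$\|x\|/\operatorname{Lip}U_k\le\|V_kx\|\le(\operatorname{Lip}W_k)\|x\|.$$

For $\omega_0>0$, take lengths $L_i\ge4^i$ that are multiples of $2\pi/\omega_0$, and define pulses
$$(\Phi_iv)(t)=\sqrt{2/L_i}\,\operatorname{Re}(ve^{j\omega_0t})\,\mathbf 1_{[\tau_i,\tau_i+L_i]}(t).$$
For $\omega_0=0$, use real $v$ and the factor $\sqrt{1/L_i}$. In both cases $\Phi_i$ is a real-linear isometry.

By causality, $V_k\Phi_iv$ vanishes before $\tau_i$. Since $E$ is finite-dimensional, we can choose $\tau_{i+1}>\tau_i+L_i+1$ recursively so that, on the window $\Omega_i=[\tau_i,\tau_{i+1}-1]$, the restriction $\Psi_{ki}v=\mathbf 1_{\Omega_i}V_k\Phi_iv$ satisfies
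$$\|V_k\Phi_iv-\Psi_{ki}v\|\le2^{-i}|v|,\qquad v\in E,\ 1\le k\le l.\tag{7}$$

The quadratic forms $\|\Psi_{ki}v\|^2$ on $E$ are uniformly bounded. Along a subsequence they converge, for every $k$, to forms $|v|_k^2$ satisfying (6). Keep only those pulses, with their windows. Discard finitely many so that every $\Psi_{ki}$ is injective, and relabel. Inequality (7) persists.

Put $X_K(v)=K^{-1/2}\sum_{i=1}^K\Phi_iv$, so that $\|X_K(v)\|=|v|$. Suppose now that $v_0,\dots,v_l$ is a chain.

*Step 2: the plant and controller.* Since $J_p^E(v_0)\ge0$, some nonzero $u\in\mathbb Ru_p$ satisfies $|v_0-u|\le r_p|u|$; choose $u$ with $v_0-u\perp v_0$.

There is a strictly proper $\Delta_p\in\mathcal{RH}_\infty$ with $\|\Delta_p\|_\infty\le r_p$ and
$$\Delta_p(j\omega_0)=(v_0-u)u^*/|u|^2 .$$
To obtain it, interpolate each entry of the column $v_0-u$ and of the row $u^*/|u|^2$ by a real multiple of a stable all-pass function. Multiply their product by $2\omega_0s/(s+\omega_0)^2$, or by $1/(s+1)$ if $\omega_0=0$.

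Let $G$ be a normalized graph symbol of $P$. The matrix $I+\Delta_p$ is invertible in $\mathcal{RH}_\infty$ and equals $I$ at infinity. Hence $\tilde G=(I+\Delta_p)G$ is a graph symbol of a proper $\tilde P$, which lies in $\mathcal B(P,r_p)$ by Lemma 1(c). Moreover $v_0=\tilde G(j\omega_0)w$ for some $w$, real if $\omega_0=0$.

The difference $\tilde G\Phi_iw-\Phi_iv_0$ consists of two exponentially decaying transients and has norm $O(L_i^{-1/2})$. Thus $x_K=\tilde GX_K(w)$ approaches $X_K(v_0)$. Treating the controller in the same way gives $\tilde C\in\mathcal B(C,r_c)$ and signals
$$x_K\in\mathcal G_{\tilde P},\quad y_K\in\mathcal G'_{\tilde C},\qquad\|x_K-X_K(v_0)\|+\|y_K-X_K(v_l)\|\to0.\tag{8}$$

*Step 3: the links.* Fix $k$. If $v_k=v_{k-1}$, take $\Delta_k=D_k=0$. Otherwise put
$$f_i=\Psi_{ki}v_{k-1},\qquad g_i=\Psi_{ki}(v_k-v_{k-1}),\qquad\sigma=\frac{|v_k-v_{k-1}|_k}{|v_{k-1}|_k}\le r_k .$$
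The normalized signals $\hat f_i$ form an orthonormal sequence, as do the $\hat g_i$, because the windows are disjoint.

Let $t_i=\langle W_kx^*,\hat f_i\rangle$. If $t_i=0$, set $\psi_i(t)=t$. Otherwise set
$$\psi_i(t)=\operatorname{sign}(t_i)\big(|t-t_i/2|-|t_i|/2\big).$$
Each $\psi_i$ is 1-Lipschitz, vanishes at $0$, and equals $t-t_i$ near $t_i$. Define
$$\Delta_kz=\sigma\sum_i\psi_i\big(\langle z,\hat f_i\rangle\big)\,\hat g_{i+1}.$$

This system reads one window and writes on the next, at least one time unit later. It is therefore strongly causal, and Bessel's inequality gives $\operatorname{Lip}\Delta_k\le r_k$. It vanishes at $0$ and at $W_kx^*$. By dominated convergence, its derivative at $W_kx^*$ is
$$D_kz=\sigma\sum_i\langle z,\hat f_i\rangle\hat g_{i+1}.$$
If $x^*=0$, then $\Delta_k=D_k$.

We have $D_kf_i=\gamma_ig_{i+1}$, where $\gamma_i=\sigma\|f_i\|/\|g_{i+1}\|\to1$. The $g_i$ are bounded and orthogonal, so $K^{-1/2}\sum_{i\le K}(D_kf_i-g_i)\to0$. With (7), this gives
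$$\|(I+D_k)V_kX_K(v_{k-1})-V_kX_K(v_k)\|\to0\quad\text{as }K\to\infty.\tag{9}$$

*Step 4: instability.* The norm in (9) equals
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\big\|(I+\Delta_k)W_k\big(x^*+\varepsilon X_K(v_{k-1})\big)-W_k\big(x^*+\varepsilon X_K(v_k)\big)\big\|.$$
Let $F=R_l(I+\Delta_l)\cdots R_1(I+\Delta_1)R_0$, and note that $Fx^*=x^*$. All factors of $F$ are Lipschitz, and $R_kW_k=W_{k+1}$ with $W_{l+1}=I$. Applying (9) link by link, and (8) at the two ends, yields
$$\lim_{K\to\infty}\ \limsup_{\varepsilon\downarrow0}\ \varepsilon^{-1}\|F(x^*+\varepsilon x_K)-x^*-\varepsilon y_K\|=0.\tag{10}$$

For each $\varepsilon\ge0$, system (2) has a solution with
$$x=\varepsilon x_K,\qquad d_0=x^*,\qquad d_{l+1}=\varepsilon y_K-F(x^*+\varepsilon x_K),$$
and all other disturbances zero. Compare it with the solution for $\varepsilon=0$. The plant signals differ by $\varepsilon\|x_K\|$, and $\|x_K\|\to|v_0|>0$. By (10), the disturbances can be made to differ by an arbitrarily small multiple of $\varepsilon$. Hence (2) is not incrementally stable.

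If $x^*=0$, the solution for $\varepsilon=0$ is zero. Then even the gain from $d_{l+1}$ alone is infinite. ∎

### 5.3 Proof of the Main Theorem

Statement (b) clearly implies (c) and (d).

Suppose that (a) fails. Then $H$ is finite, so $r_p,r_c>0$. Given relays as in (c), take $x^*=0$. Given relays as in (d), take a point $x^*$ at which the Lipschitz map $(W_1,\dots,W_l)$ is differentiable. Proposition 2 supplies a chain for the norms of Lemma 3, and that lemma contradicts stability. Thus each of (c) and (d) implies (a).

We prove (a)⇒(b) in three steps. Replacing any zero gap radius by a small positive one preserves (4), so assume $r_p,r_c>0$.

*Step 1: the relays.* Choose $\rho_k\in(r_k,1)$ with
$$q:=\prod_{k=1}^l\frac{1+\rho_k}{1-\rho_k}<e^{2H}.$$
By Proposition 1, the forms $A=N_{\lambda_0q}$ and $B=N_{\lambda_0/q}$ are positive definite, uniformly in $\omega$. Define
$$a_k=\prod_{i\le k}(1-\rho_i)^{-2},\qquad c_k=q^2\prod_{i\le k}(1+\rho_i)^{-2},$$
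$$Q_k=a_kA-c_kB,\qquad M_k=a_k(1-\rho_k)A+c_k(1+\rho_k)B.$$
Since $a_0=1$, $c_0=q^2$ and $c_l=a_l$,
$$Q_0=(q^2-1)J_p,\qquad Q_l=-a_l\lambda_0(q-q^{-1})J_c.\tag{11}$$

Normalized left coprime factors give $Z_p,Z_c\in\mathcal{RH}_\infty$, of degrees $\deg P$ and $\deg C$, such that $|Z_p(j\omega)x|$ and $|Z_c(j\omega)x|$ are the distances from $x$ to $\mathcal X_P(\omega)$ and $\mathcal Y_C(\omega)$. Thus $M_k$ is a uniformly positive linear combination of $I$, $Z_p^*Z_p$ and $Z_c^*Z_c$ with constant coefficients.

Spectral factorization (Zhou, Doyle, & Glover, 1996, Chapter 13) gives $W_k$, of degree at most $\deg P+\deg C$, with
$$W_k,W_k^{-1}\in\mathcal{RH}_\infty^{n\times n},\qquad|W_k(j\omega)x|^2=M_k(x).$$
Set $R_0=W_1$, $R_k=W_{k+1}W_k^{-1}$ for $0<k<l$, and $R_l=W_l^{-1}$. These relays are transparent.

Multiplying $W_k$ on the left by a constant orthogonal matrix makes $W_k(\infty)$ upper triangular. Each $R_k(\infty)$ then has an invertible leading $m\times m$ block. So each relay is also a proper system from its two incoming signals to its two outgoing signals.

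*Step 2: an inequality for one link.* For $0<\rho<1$, the Cauchy–Schwarz inequality gives
$$A(x+h)\ge(1-\rho)\big(A(x)-A(h)/\rho\big),\qquad B(x+h)\le(1+\rho)\big(B(x)+B(h)/\rho\big).$$
Also $Q_{k-1}+\rho_kM_k=a_k(1-\rho_k)A-c_k(1+\rho_k)B$. Therefore
$$Q_k(x+h)\ge Q_{k-1}(x)+\rho_kM_k(x)-M_k(h)/\rho_k.\tag{12}$$

*Step 3: stability.* Fix $\tilde P$ and $\tilde C$ in their gap balls. By Lemma 1(d), $\Pi=\tilde P\#\tilde C$ is stable. Regard $w_k=\Delta_kz_k$ as free inputs. Then (2) gives
$$x=-\Pi\Big(d_0+d_{l+1}+\sum_{k=1}^lW_k^{-1}(w_k+d_k)\Big),$$
so the map $(w,d)\mapsto(x,z)$ belongs to $\mathcal{RH}_\infty$.

Set $d=0$ and work at one frequency. Put $x_0=x$ and $x_k=x_{k-1}+W_k^{-1}w_k$. Then $z_k=W_kx_{k-1}$, $x_0\in\mathcal X_{\tilde P}(\omega)$ and $x_l\in\mathcal Y_{\tilde C}(\omega)$. Lemma 1(b) and (11) give $Q_0(x_0)\ge0\ge Q_l(x_l)$. Summing (12) over the links, we obtain
$$\sum_{k=1}^l\rho_k|z_k|^2\le\sum_{k=1}^l|w_k|^2/\rho_k.\tag{13}$$

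Let $\bar z=(\rho_k^{1/2}z_k)_{k\le l}$ and $\bar w=(\rho_k^{-1/2}w_k)_{k\le l}$. By (13), the transfer matrix from $\bar w$ to $\bar z$ has norm at most one. By causality, there is a constant $\gamma_0$ such that every solution of (2) satisfies
$$\|\bar z\|_T\le\|\bar w\|_T+\gamma_0\|d\|_T\le\max_k(r_k/\rho_k)\,\|\bar z\|_T+\gamma_0\|d\|_T .$$
Since $r_k<\rho_k$, this bounds $\bar z$, hence $w$ and all other signals. When $\operatorname{Lip}\Delta_k\le r_k$, the same estimate applies to differences of solutions. ∎

### 5.4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Put $\alpha=\sum_k\arcsin r_k$. All encoders coincide, so Lemma 3 supplies a single norm on $E$.

Suppose that (5) fails. In this norm, some line in $\{J_p^E\ge0\}$ and some line in $\{J_c^E\ge0\}$ make an angle of at most $\alpha$. For finite $H$, this follows from Proposition 2 for one link with bound $\tanh H$. For $H=\infty$, it holds because $\alpha\ge\pi/2$. Divide the angle into steps of size at most $\arcsin r_k$. Successive orthogonal projections produce a chain, and Lemma 3 rules out (c) and (d), hence also (b).

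Conversely, choose $\rho\in(\sin\alpha,\tanh H)$. Apply the construction of Section 5.3 to one link with $\rho_1=\rho$, obtaining an encoder $W$. Set $R_0=W$ and $R_l=W^{-1}$. By (13), $\hat\Pi=W\Pi W^{-1}$ has norm at most $1/\rho$.

Fix a solution of (2) and work in $\mathcal L_2[0,T]$. Write $O(d)$ for terms bounded by a constant times $\|d\|_T$, with the constant independent of $T$ and of the solution. There are linear operators $D_k$ of rank at most one with $\|D_k\|\le r_k$ and $D_kz_k=\Delta_kz_k$. For $y=(I+D_l)\cdots(I+D_1)z_1$, equations (2) give
$$\hat\Pi z_1=z_1+O(d),\qquad\hat\Pi y=O(d).$$

The factor $I+D_k$ turns a vector by at most $\arcsin r_k$ and multiplies its length by at least $1-r_k$. Hence $\|z_1-ty\|_T\le\sin\alpha\,\|z_1\|_T$ for some $t$ with $|t|\le\prod_k(1-r_k)^{-1}$. It follows that
$$\|z_1\|_T\le\|\hat\Pi(z_1-ty)\|_T+O(d)\le\frac{\sin\alpha}{\rho}\|z_1\|_T+O(d).$$
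This bounds $z_1$, and with it all other signals. The argument for differences of solutions is identical. ∎

**Proof of Theorem 3.** *Upper bound.* For $r_p=r_c=0$, the form $N^E_\lambda$ has trace $1+\lambda$ and determinant $\lambda b^2$. Proposition 1(a) gives
$$\frac{\lambda b^2}{(1+\lambda)^2}\,I\le\frac{N_\lambda}{1+\lambda}\le I .$$
The construction of Section 5.3 therefore works directly, with $\lambda_0=1$ and no upper limit on $q$.

The displayed lower bound is the same for $\lambda=q$ and $\lambda=1/q$. Each $M_k$ is a positive combination of these two forms with constant coefficients. Consequently
$$\kappa\le\frac{1+q}{b\sqrt q}.$$
Letting $\rho_k\downarrow r_k$ gives $q\to e^{2S}$ and proves the upper bound.

*Lower bound.* Take relays as in (c) or (d), with the norms of Lemma 3. No chain exists. Introduce auxiliary radii $r_p'=r_1/\kappa$ and $r_c'=r_l/\kappa$, with angles $\theta_p',\theta_c'$.

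Suppose that $v_1,\dots,v_{l-1}$ were a chain for these radii and the links $2,\dots,l-1$. We could then choose nonzero $v_0\in\mathbb Ru_p$ and $v_l\in\mathbb Ru_c$ with
$$|v_1-v_0|\le r_p'|v_0|,\qquad|v_l-v_{l-1}|\le r_c'|v_{l-1}|.$$
By (6), this would be a chain for the original problem. So no auxiliary chain exists.

In particular $\theta_p'+\theta_c'<\beta$, since otherwise a constant sequence would be one. Let $H'$ be given by (3) for the auxiliary radii. Proposition 2 gives $\sum_{k=2}^{l-1}\operatorname{artanh}r_k<H'$, which is trivial when $l=2$. Rewriting (3),
$$\cosh^2H'=\frac{b^2-\sin^2(\theta_p'-\theta_c')}{\sin2\theta_p'\,\sin2\theta_c'} .$$
Therefore
$$\exp\Big(\sum_{k=2}^{l-1}\operatorname{artanh}r_k\Big)<2\cosh H'\le\frac{b\kappa}{\sqrt{r_1r_l}\,(1-r_1^2)^{1/4}(1-r_l^2)^{1/4}}.$$
The bound follows from $(1-r^2)^{1/4}e^{-\operatorname{artanh}r}\ge1-r$, applied to $r_1$ and $r_l$. ∎

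## 6 Conclusions and Future Work

Transparent relays replace the arcsine condition (1) by the artanh condition (4). Processing at the two ends reaches exactly the intermediate condition (5). Rational relays attain both limits. Time variation and additional signal dimensions give no further gain, and neither does Lipschitz nonlinearity under either hypothesis of Theorem 1.

The converse does not cover relays that are nondifferentiable at the origin when only finite-gain stability is required. Our relays also use the nominal models and couple the two directions of transmission. We have not determined the exact margins for relays without these resources, or for a prescribed condition number.

## Appendix A. Proof of Proposition 1

(a) Let a unit vector $x\in\mathbb C^n$ make angles $\varphi,\psi\in[0,\pi/2]$ with $\mathcal X_P(\omega)$ and $\mathcal Y_C(\omega)$. Then
$$N_\lambda(x)=\sin^2\varphi+\lambda\sin^2\psi-\mu,\qquad\mu=r_p^2+\lambda r_c^2 .$$
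Lemma 1(a) and the triangle inequality for angles give $\varphi+\psi\ge\beta$. Take the unit vector $v\in E$ between $u_p$ and $u_c$ at angle $\min(\varphi,\beta)$ from $u_p$. Its angles to the two lines are at most $\varphi$ and $\psi$, so $N^E_\lambda(v)\le N_\lambda(x)$.

(b) The form $N^E_\lambda+\mu I$ has trace $1+\lambda$ and determinant $\lambda b^2$. For $\lambda=\lambda_0e^{2t}$, it follows that
$$\begin{aligned}\det N^E_\lambda&=\lambda b^2-(\sin^2\theta_p+\lambda\sin^2\theta_c)(\cos^2\theta_p+\lambda\cos^2\theta_c)\\&=\lambda\big(b^2-\sin^2(\theta_p+\theta_c)-\sin2\theta_p\sin2\theta_c\sinh^2t\big)\\&=\lambda\sin2\theta_p\sin2\theta_c\,(\sinh^2H-\sinh^2t).\end{aligned}$$
At $t=0$, the trace is
$$\cos2\theta_p+\lambda_0\cos2\theta_c=\frac{\sin(2\theta_p+2\theta_c)}{\sin2\theta_c}>0 .$$
So $N^E_\lambda$ is positive definite at $t=0$. By continuity it remains so while the determinant is positive, that is, for $|t|<H$.

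(c) At $\lambda_\pm=\lambda_0e^{\pm2H}$ the forms are positive semidefinite and singular. Write $N^E_{\lambda_+}=\xi^2$ and $N^E_{\lambda_-}=\eta^2$ with linear functionals $\xi,\eta$. These are independent, because the positive definite form $N^E_{\lambda_0}$ is a convex combination of their squares. Solving for the two cone forms gives
$$(\lambda_+-\lambda_-)J_p^E=\lambda_-\xi^2-\lambda_+\eta^2,\qquad(\lambda_+-\lambda_-)J_c^E=\eta^2-\xi^2 .$$
Since $\lambda_+/\lambda_-=e^{4H}$, the claim follows. ∎

## Appendix B. Proof of Proposition 2

The lines through the origin of $E$ form a circle. Let $I_0$ be the closed arc of lines on which $J_p^E\ge0$. Let $I_k$ consist of the lines within angle $\alpha_k=\arcsin r_k$ of $I_{k-1}$, measured in the $k$-th inner product.

Suppose that $I_l$ contains a line on which $J_c^E\ge0$. Trace a sequence of lines back from it to $I_0$, and pick a nonzero $v_0$ on the first. Let $v_k$ be the projection of $v_{k-1}$ onto the next line, orthogonal in the $k$-th inner product. This is a chain.

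It remains to exclude the case that $I_l$ contains no such line. In that case every $I_k$ is a proper closed arc with the line $\eta=0$ in its interior. In the coordinate $\zeta=\xi/\eta$, its complement is a bounded open interval, whose length we call $\ell_k$. By Proposition 1(c), the complement of $I_0$ is $(-e^{2H},e^{2H})$, and the complement of $I_l$ contains $[-1,1]$. Thus
$$\ell_0=2e^{2H},\qquad\ell_l>2.\tag{14}$$

Fix $k$ and write $\alpha=\alpha_k$. Parametrize lines by their oriented angle $\psi\in(0,\pi)$ from the line $\eta=0$, in the $k$-th inner product. Then $\zeta$ is a nonconstant affine function of $\cot\psi$.

The complement of $I_{k-1}$ has the form $\psi\in(a,\pi-a')$ with $a,a'>0$. That of $I_k$ is $(a+\alpha,\pi-a'-\alpha)$, and $\sigma=a+a'$ satisfies $\sigma+2\alpha<\pi$. Therefore
$$\frac{\ell_k}{\ell_{k-1}}=\frac{\cot(a+\alpha)+\cot(a'+\alpha)}{\cot a+\cot a'}=\frac{\sin(\sigma+2\alpha)}{\sin\sigma}\cdot\frac{\cos(a-a')-\cos\sigma}{\cos(a-a')-\cos(\sigma+2\alpha)}.$$
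The last fraction increases with $\cos(a-a')$, because $\cos\sigma>\cos(\sigma+2\alpha)$. Replacing $\cos(a-a')$ by $1$ gives
$$\frac{\ell_k}{\ell_{k-1}}\le\frac{\tan(\sigma/2)}{\tan(\sigma/2+\alpha)}=\frac{\sin(\sigma+\alpha)-\sin\alpha}{\sin(\sigma+\alpha)+\sin\alpha}\le\frac{1-r_k}{1+r_k}.$$

This bound does not depend on the inner product. Multiplying over $k$ gives $\ell_l\le2e^{2H-2S}\le2$, which contradicts (14). ∎
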